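# How Much Misspecification Can the Ranking of ETO, IEO and SAA Withstand? A Regret Distribution Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a correct parametric model, estimate-then-optimize (ETO) has stochastically smaller limiting regret than integrated estimation-optimization (IEO), which in turn beats sample average approximation (SAA). When the model error is of the same order as the sampling error, bias and variance favor opposite orderings. We ask how much of the original ranking survives there, and for which risk criteria. We show that up to a misspecification of standardized size one, in every dimension, the ranking holds for every increasing convex function of the regret and at every quantile level from $\mathbb P(\chi^2_1\le 3)\approx 91.67\%$ upward. Both constants are sharp. At any size of misspecification, IEO beats SAA under all of these criteria as soon as it does so in expectation. We also characterize the biases under which ETO remains stochastically better than IEO whatever the curvature of the cost. The main tool is a dimension-free comparison of biased and unbiased Gaussian errors, derived from Ehrhard's inequality.

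## 1 Introduction

Data-driven stochastic optimization seeks a decision $w$ with small expected cost $\mathbb E_Q[c(w,z)]$, using only a sample from $Q$. SAA minimizes the empirical cost. ETO fits a parametric model by maximum likelihood and optimizes under the fit. IEO picks the model parameter whose induced decision has the lowest empirical cost.

If the model is correct, the limiting regrets are ordered by first-order stochastic dominance, with ETO best and SAA worst (Elmachtoub et al., 2023). Lan et al. (2025) extend this ranking to model errors of order $o(n^{-1/2})$ and show that it reverses for errors much larger than $n^{-1/2}$. In the *balanced* regime between the two, they split the expected regret into a bias term and a variance term that are ordered in opposite ways. The comparison of regret *distributions* is left unresolved there.

This leads to our question. **How far into the balanced regime does the ranking persist, and for which attitudes toward risk?** Comparing expectations does not answer it. Bias changes the shape of the regret distribution, and a method with smaller mean regret can have a larger median or upper quartile.

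We measure misspecification by the norm $r$ of the perturbation after removing its component along the model. For $r\le1$, we prove that the entire ranking holds for every risk-averse decision maker, and at every quantile level from
$$p_\star:=\mathbb P(\chi_1^2\le3)=0.9167\ldots$$
upward. Neither constant depends on the cost, the model, the direction of misspecification or the dimension, and neither can be improved. Table 1 also lists our results for more demanding criteria.

| Criterion | Ranking | Largest $r$ valid for all problems |
|---|---|---|
| All increasing convex functions | ETO, then IEO, then SAA | $1$ |
| All quantiles from level $p_\star$ | ETO, then IEO, then SAA | $1$ |
| All quantiles from a level $p\le 1/2$ | ETO best | $\Phi^{-1}((1+p)/2)$ |
| First-order dominance | ETO before IEO | $\sqrt{\log\kappa/(\kappa-1)}$, given $\kappa$ |
| First-order dominance | IEO before SAA | $0$ |

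*Table 1: Summary of the results. Here $\Phi$ is the standard normal distribution function, and $\kappa>1$ is the largest variance ratio of IEO to ETO.*

The main difficulty lies in the quantiles. Converting bias continuously into variance changes the regret distribution function at a rate given by the slopes of certain auxiliary densities. We show that all these densities decrease beyond the $p_\star$-quantile of the regret.

### 1.1 Related Works

**Comparisons of Data-Driven Methods.** Lam (2021) compares SAA with its smooth modifications in the increasing convex order. Elmachtoub et al. (2025) give finite-sample bounds under which ETO has a lighter regret tail than IEO beyond a threshold. That threshold depends on the problem and requires an eigenvalue gap. Our comparisons are asymptotic, hold at a universal probability level, and include SAA.

**Biased versus Unbiased Estimators.** For mean squared error, the unit radius is classical (Toro-Vizcarrondo and Wallace, 1968; Claeskens and Hjort, 2008, Chapter 5). The work closest to our quantile result is Kaplan and Liu (2024). For a scalar Gaussian estimator, they find the level 91.7% by numerical study, and they leave vector parameters aside. We identify the constant exactly and prove the comparison in every dimension.

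**Gaussian Inequalities.** Differentiating the law of a centered quadratic form to obtain a density with two added exponentials is a known technique (Bock et al., 1987; Székely and Bakirov, 2003; Hallman, 2024). These works locate the relevant modes through moments or weights. We locate them through quantiles and allow noncentral forms. Our use of Ehrhard's inequality follows ideas in Paouris and Valettas (2018) and in Fogarty (2026), who compares centered Gaussians above the median. We also use the exponential-mixture representation studied by Bondesson (1992) and the comparison of Lévy measures (Samorodnitsky and Taqqu, 1993).

## 2 Settings and Methodologies

### 2.1 Three Data-Driven Methods

We adopt the setting of Lan et al. (2025). Decisions lie in an open subset of $\mathbb R^{d_w}$, and the model $\{P_\theta\}$ has a parameter in $\mathbb R^{d_\theta}$. Let $w_\theta$ minimize the expected cost under $P_\theta$. SAA minimizes the empirical cost over all decisions, and IEO minimizes it over $\{w_\theta\}$. ETO returns $w_\theta$ at the maximum likelihood estimate.

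Fix $\theta_0$, and take moments of functions of $z$ under $P_{\theta_0}$. Let $s$ be the score, let $g=\nabla_wc(w_{\theta_0},z)$, and let $V$ be the Hessian of the expected cost at $w_{\theta_0}$.

**Assumption 1 (Nondegeneracy).** The vectors $s$ and $g$ are centered and square integrable. The matrices $V$ and $\mathbb E[ss^\top]$ are positive definite, and $\mathbb E[gs^\top]$ has rank $d_\theta$.

This assumption is in force throughout. Put
$$C=\mathbb E[ss^\top]^{-1},\quad J=-V^{-1}\mathbb E[gs^\top],\quad H=J^\top VJ,\quad \iota=-H^{-1}J^\top g,\quad S=\operatorname{var}(\iota).$$
Here $C$ and $S$ are the limiting covariances of the ETO and IEO parameter estimates, and $H$ is the curvature of the cost in parameter space. The influence functions of the three decisions are
$$\mathrm{IF}^{\rm ETO}=JCs,\qquad \mathrm{IF}^{\rm IEO}=J\iota,\qquad \mathrm{IF}^{\rm SAA}=-V^{-1}g.$$

**Notations.** Matrix inequalities refer to the positive semidefinite order, and $\|x\|_H^2=x^\top Hx$. We write $\varphi=\Phi'$ and $q_p(A)=\inf\{t:\mathbb P(A\le t)\ge p\}$. The letters $Z,Z'$ denote independent standard normal variables.

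### 2.2 Local Misspecification

In the balanced regime the $n$ observations are drawn from $Q_{1/\sqrt n}$. Here $Q_t$ is a path through $P_{\theta_0}$ that is differentiable in quadratic mean, with a centered score $u\in L^2(P_{\theta_0})$. Regret is the excess expected cost under $Q_{1/\sqrt n}$.

Under their regularity conditions, Lan et al. (2025, Theorem 1) show that $n$ times the regret of method $\square$ converges in distribution to
$$\mathbb G^\square=\tfrac12\|N^\square+b^\square\|_V^2,\qquad N^\square\sim N(0,\operatorname{var}\mathrm{IF}^\square),\qquad b^\square=\mathbb E[u(\mathrm{IF}^\square-\mathrm{IF}^{\rm SAA})].\tag{1}$$
All our results concern these limits. We write $\delta=\mathbb E[u(Cs-\iota)]$ for the parameter bias of ETO relative to IEO.

**Definition 1 (Size of Misspecification).** The size of $u$ is $r=\min_{\beta}\mathbb E[(u-\beta^\top s)^2]^{1/2}$.

Directions in the span of the score, which Lan et al. show to cause no bias, have size zero.

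**Example 1 (Gaussian Problems).** Let $z=(x,y)$, with model $N(\theta,C)\otimes N(0,I)$ and cost $\frac12\|w-x-Ky\|_H^2$. Let $Q_t$ shift the mean of $y$ to $-th$. Then IEO coincides with SAA, and
$$u=-h^\top y,\qquad r=\|h\|,\qquad S=C+KK^\top,\qquad\delta=Kh.$$
The laws (1) are exact for every $n$. The Kullback–Leibler divergence of the whole sample from the nearest model law is $r^2/2$. Note that $H$ can be varied without changing $(C,S,\delta)$.

### 2.3 Risk Criteria

**Definition 2 (Orderings of Regret).** We write $A\preceq_{\rm st}B$ if $q_p(A)\le q_p(B)$ for all $p\in(0,1)$. We write $A\preceq_\star B$ if both of the following hold:

1. $\mathbb Ef(A)\le\mathbb Ef(B)$ for every nondecreasing convex $f$;
2. $q_p(A)\le q_p(B)$ for every $p\in[p_\star,1)$.

The first requirement covers the mean and the conditional value-at-risk at every level. The second covers, for instance, the 95% and 99% value-at-risk. Both relations are transitive and preserved by adding a common constant, and $\preceq_{\rm st}$ implies $\preceq_\star$.

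## 3 Main Results

We begin by putting the three limits in a common form. Let $\Pi$ be the orthogonal projection onto the column span of $V^{1/2}J$, and let $\Pi^\perp=I-\Pi$. Define
$$b=V^{1/2}b^{\rm ETO},\qquad\Lambda=\operatorname{var}(V^{1/2}\mathrm{IF}^{\rm ETO}),\qquad\Delta=\operatorname{var}\big(V^{1/2}(\mathrm{IF}^{\rm SAA}-\mathrm{IF}^{\rm ETO})\big).$$

**Lemma 1.** For independent $\xi_0\sim N(0,\Lambda)$ and $\xi_1\sim N(0,\Delta)$, we have $\Pi\xi_0=\xi_0$ and
$$\begin{aligned}
2\mathbb G^{\rm ETO}&\overset d=\|\xi_0+\Pi b\|^2+\|\Pi^\perp b\|^2\overset d=\|N(\delta,C)\|_H^2+\|\Pi^\perp b\|^2,\\
2\mathbb G^{\rm IEO}&\overset d=\|\xi_0+\Pi\xi_1\|^2+\|\Pi^\perp b\|^2\overset d=\|N(0,S)\|_H^2+\|\Pi^\perp b\|^2,\\
2\mathbb G^{\rm SAA}&\overset d=\|\xi_0+\Pi\xi_1\|^2+\|\Pi^\perp\xi_1\|^2.
\end{aligned}$$
Moreover, $\Pi^\perp b=V^{1/2}b^{\rm IEO}$, and
$$bb^\top\le r^2\Delta,\qquad\delta\delta^\top\le r^2(S-C).\tag{2}$$
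Along any given vector, each bound in (2) is attained by some $u$ of size at most $r$.

Thus each step from SAA to IEO to ETO replaces one block of noise by a bias. By (2), every triple $(C,S,\delta)$ that occurs in some problem also occurs in Example 1, with $K=(S-C)^{1/2}$.

### 3.1 Risk Aversion and Upper Quantiles

**Theorem 1 (Ranking within the Unit Radius).** If $r\le1$, then
$$\mathbb G^{\rm ETO}\preceq_\star\mathbb G^{\rm IEO}\preceq_\star\mathbb G^{\rm SAA}.$$
Both constants are sharp:

1. For every $r>1$ and $p\in(0,1)$, there is a problem with misspecification of size $r$ in which ETO has a strictly larger mean and $p$-quantile of regret than IEO and SAA.
2. For every $p\in(0,p_\star)$, there is a problem with $r=1$ in which ETO has a strictly larger $p$-quantile than IEO and SAA.

Theorem 1 shows an abrupt change at $r=1$. Up to that radius, the ranking is guaranteed over the top 8.3% of quantile levels. Beyond it, no fixed level is safe. The quantiles of the scaled finite-sample regrets converge to those in the theorem without any additional integrability condition.

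In a particular problem, parts of the ranking can hold well beyond the unit radius.

**Theorem 2 (Pairwise Comparisons).** For misspecification of any size:

1. $\mathbb G^{\rm IEO}\preceq_\star\mathbb G^{\rm SAA}$ if and only if $\mathbb E\mathbb G^{\rm IEO}\le\mathbb E\mathbb G^{\rm SAA}$.
2. If $\delta\delta^\top\le S-C$, then $\mathbb G^{\rm ETO}\preceq_\star\mathbb G^{\rm IEO}$. Otherwise, ETO has a larger mean regret than IEO in some problem with the same $(C,S,\delta)$.

In particular, whenever a risk-neutral decision maker prefers IEO to SAA, every risk-averse decision maker agrees. The same holds for ETO against IEO when $d_\theta=1$. Both theorems follow from the next result.

**Theorem 3 (Gaussian Comparison).** The following hold in every dimension.

1. If $X$ is Gaussian, $Y$ is centered Gaussian and $\mathbb E[XX^\top]\le\mathbb E[YY^\top]$, then $\|X\|^2\preceq_\star\|Y\|^2$.
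2. If $(Y_1,Y_2)$ is centered Gaussian, with any cross-covariance, then
$$\|Y_1\|^2+\mathbb E\|Y_2\|^2\preceq_\star\|Y_1\|^2+\|Y_2\|^2.$$

Part 1 also applies to inference. Take any confidence ellipsoid of fixed shape and level at least $p_\star$, centered at an unbiased Gaussian estimator. It keeps its coverage when recentered at a Gaussian estimator with a smaller mean squared error matrix.

The quadratic form of the regret is essential. The vectors $X=(1,Z')$ and $Y=(Z,Z')$ have the same second moments. Under the loss $\epsilon|x_1|+|x_2|$, their $p$-quantiles exceed $q_p(|Z'|)$ by $\epsilon$ and by $\epsilon\sqrt{2/\pi}+o(\epsilon)$, respectively. For general norms the comparison therefore fails at every level.

### 3.2 Lower Quantiles

For smaller misspecification, ETO remains best over a wider range of levels.

**Theorem 4 (Exact Range of Levels).** Let $0<r\le\Phi^{-1}(3/4)\approx0.6745$. Then
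$$q_p(\mathbb G^{\rm ETO})\le\min\{q_p(\mathbb G^{\rm IEO}),\,q_p(\mathbb G^{\rm SAA})\}\qquad\text{for all }p\in[2\Phi(r)-1,\,1).$$
For every $r>0$ and $0<p<2\Phi(r)-1$, this inequality fails in some problem.

The sharp radius for the median regret is thus $0.6745$, compared with $1$ for the mean.

### 3.3 First-Order Stochastic Dominance

Finally, we consider the criterion used in the well-specified theory.

**Theorem 5 (Region of Stochastic Dominance).**

1. We have $\mathbb G^{\rm ETO}\preceq_{\rm st}\mathbb G^{\rm IEO}$ provided that
$$(a^\top\delta)^2\le a^\top Ca\,\log\frac{a^\top Sa}{a^\top Ca}\qquad\text{for all }a\ne0.\tag{3}$$
If (3) fails, then dominance fails in some problem with the same $(C,S,\delta)$. When $d_\theta=1$, it fails in the given problem.
2. Let $\kappa=\lambda_{\max}(C^{-1}S)>1$. Condition (3) holds for every $u$ of size at most $r$ if and only if $r^2\le\log\kappa/(\kappa-1)$.
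3. We have $\mathbb G^{\rm IEO}\preceq_{\rm st}\mathbb G^{\rm SAA}$ if and only if $b^{\rm IEO}=0$.

Condition (3) says that each one-dimensional marginal of $N(\delta,C)$ has at least as much density at zero as the same marginal of $N(0,S)$. These scalar comparisons control the whole regret distribution, for every curvature $H$. The two halves of the ranking therefore behave differently: the dominance of ETO over IEO tolerates a positive amount of misspecification, whereas any bias of IEO destroys its dominance over SAA.

## 4 A Newsvendor Illustration

The thresholds can be computed exactly for the newsvendor problem simulated by Lan et al. (2025). There are $d\ge2$ products with independent demands modeled as $N(j\theta,1)$, holding cost $5$ and backlogging cost $1$.

Put $v=6\varphi(\Phi^{-1}(1/6))$. Then $V=vI$, $\operatorname{var}(g)=5I$ and $J=(1,\dots,d)^\top$. It follows that
$$\kappa=S/C=5/v^2\approx2.225,\qquad \Pi^\perp\Delta\Pi^\perp=v\kappa\,\Pi^\perp.$$
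By Lemma 1 and Theorems 2 and 5, each comparison below holds in all directions of size at most $r$ exactly in the stated range.

| Comparison | Range |
|---|---|
| $\mathbb G^{\rm ETO}\preceq_{\rm st}\mathbb G^{\rm IEO}$ | $r\le\sqrt{\log\kappa/(\kappa-1)}\approx0.808$ |
| $\mathbb G^{\rm ETO}\preceq_\star\mathbb G^{\rm IEO}$ | $r\le1$ |
| $\mathbb G^{\rm IEO}\preceq_\star\mathbb G^{\rm SAA}$ | $r\le\sqrt{d-1}$ |

The advantage of IEO over SAA becomes more robust as products are added. The robustness of ETO's advantage over IEO does not change.

## 5 Conclusions and Discussions

The well-specified ranking of ETO, IEO and SAA extends into the balanced regime up to the sharp radius one, for all risk-averse criteria and all quantiles from level $p_\star$. First-order dominance of ETO over IEO is governed by the logarithmic condition (3).

Two refinements remain open. For $\Phi^{-1}(3/4)<r<1$, we show only that the lowest level from which ETO is always best lies between $2\Phi(r)-1$ and $p_\star$. Also, for a single fixed curvature $H$ and $d_\theta>1$, we establish (3) only as a sufficient condition.

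## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15.
- L. Bondesson (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer.
- G. Claeskens and N. L. Hjort (2008). *Model Selection and Model Averaging.* Cambridge University Press.
- A. Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- A. N. Elmachtoub, H. Lam, H. Zhang and Y. Zhao (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.
- A. N. Elmachtoub, H. Lam, H. Lan and H. Zhang (2025). Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*; arXiv:2503.00626.
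- C. B. Fogarty (2026). Gaussian comparison above the median. arXiv:2607.06874.
- E. Hallman (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
- D. M. Kaplan and X. Liu (2024). Confidence intervals for intentionally biased estimators. *Econometric Reviews*; arXiv:2502.00450.
- H. Lam (2021). On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.
- H. Lan, L. Liao, A. Elmachtoub, C. Kroer, H. Lam and H. Zhang (2025). The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. *NeurIPS*; arXiv:2510.18215.
- G. Paouris and P. Valettas (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.
- G. Samorodnitsky and M. S. Taqqu (1993). Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. *Ann. Probab.* 21.
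- G. J. Székely and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.
- C. Toro-Vizcarrondo and T. D. Wallace (1968). A test of the mean square error criterion for restrictions in linear regression. *J. Amer. Statist. Assoc.* 63.

## A Additional Technical Details

We use two classical inequalities.

* **Anderson (1955).** If $X,Y$ are centered Gaussian vectors with $\operatorname{var}X\le\operatorname{var}Y$, then $\|X\|\preceq_{\rm st}\|Y\|$.
* **Ehrhard (1983).** Let $P$ be a nondegenerate Gaussian measure, let $A,B$ be convex sets of positive measure, and let $\lambda\in(0,1)$. Then
$$\Phi^{-1}\big(P(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(P(A))+(1-\lambda)\Phi^{-1}(P(B)).$$

We also use an elementary observation about distribution functions:
$$F_B\le\max\{F_A,p_0\}\ \text{ pointwise}\quad\Longrightarrow\quad q_p(A)\le q_p(B)\ \text{ for all }p>p_0.\tag{4}$$
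The squared norm of a Gaussian vector has connected support, so its quantile function is continuous on $(0,1)$. Quantile inequalities therefore pass to weak limits of this form, and extend from $p>p_0$ to $p=p_0$.

Below, $E,E',E_k$ are standard exponential variables, and $\Gamma_a$ is a gamma variable with shape $a$, scale one and density $\gamma_a$. Auxiliary variables are independent of all others.

Let $M$ be a finite measure with compact support in $[0,\infty)$. Let $(\nu_k)$ be a Poisson process on $(0,\infty)$ with intensity $M(d\nu)/\nu$, and set $T_M=M(\{0\})+\sum_k\nu_kE_k$. Campbell's formula gives
$$\mathbb Ee^{-\omega T_M}=\exp\Big(-\int\frac{\omega}{1+\nu\omega}\,M(d\nu)\Big),\qquad\operatorname{Re}\omega\ge0.\tag{5}$$
Adding measures corresponds to adding independent variables.

**Lemma 2 (Poisson Representation).**

1. If $X\sim N(m,\operatorname{diag}(\mu_i))$ and $c_0\ge0$, then $c_0+\frac12\|X\|^2\overset d=T_M$ for
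$$M=c_0\,\mathrm{Dirac}_0+\tfrac12\sum_i\big(\mathrm{Leb}_{[0,\mu_i]}+m_i^2\,\mathrm{Dirac}_{\mu_i}\big).$$
2. For every $M$ and $\epsilon>0$, the function $t\mapsto\Phi^{-1}(\mathbb P(T_M+\epsilon Z\le t))$ is concave.
3. Put $n_M(\nu)=\int_{[\nu,\infty)}M(dx)/x$. If $M$ and $M'$ have no atom at zero and $n_M\le n_{M'}$ on $(0,\infty)$, then $T_M\preceq_{\rm st}T_{M'}$.

*Proof.* For part 1, compare (5) with
$$\mathbb Ee^{-\omega X_i^2/2}=(1+\mu_i\omega)^{-1/2}\exp\Big(-\frac{m_i^2\omega}{2(1+\mu_i\omega)}\Big).$$

For part 2, let $\mathcal C$ be the class of weak limits of laws of finite convex functions of standard Gaussian vectors. It is closed under independent sums and weak limits.

The variable $-\log(1-\Phi(Z))$ is standard exponential and is a convex function of $Z$. Hence the law of $\nu(E+\log\pi)_+$ lies in $\mathcal C$ for $\nu>0$ and $\pi\in(0,1]$. Its Laplace transform is $1-\pi\nu\omega/(1+\nu\omega)$.

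Sum $k$ independent copies with $\pi=a/(k\nu)$ and let $k\to\infty$. This puts $T_M$ in $\mathcal C$ for $M=a\,\mathrm{Dirac}_\nu$; the case $\nu=0$ is a constant. Independent sums give all finitely supported $M$, and weak approximation gives all $M$.

If $h$ is convex and $W$ is standard Gaussian, then $h(W)+\epsilon Z$ is a convex function of $(W,Z)$. Ehrhard's inequality, applied to its sublevel sets, shows that $\Phi^{-1}(\mathbb P(h(W)+\epsilon Z\le t))$ is concave in $t$. Along an approximating sequence, these probabilities converge to $\mathbb P(T_M+\epsilon Z\le t)\in(0,1)$ for every $t$. Concavity passes to the limit.

For part 3, let $(\tau_k)$ be the arrival times of a unit-rate Poisson process. We may take $\nu_k=\sup\{\nu>0:n_M(\nu)\ge\tau_k\}$, with $\sup\emptyset=0$. Using the same $\tau_k$ and $E_k$ for $M'$ gives $T_M\le T_{M'}$ almost surely. ∎

The next lemma is where the constant $p_\star=\mathbb P(\Gamma_{1/2}\le3/2)$ enters.

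**Lemma 3 (A Scalar Mode Bound).** Let $R$ have a smooth positive density, and suppose that $\Phi^{-1}\circ F_R$ is concave. If $\mathbb P(\Gamma_{1/2}+R\le t)\ge p_\star$, then the density of $\Gamma_{5/2}+R$ has a nonpositive derivative at $t$.

*Proof.* The function $\gamma_{5/2}'$ is absolutely continuous on $\mathbb R$ and vanishes on $(-\infty,0]$. For $x>0$,
$$\gamma_{5/2}'(x)=\tfrac43x\big(\tfrac32-x\big)\gamma_{1/2}(x),\qquad\gamma_{5/2}''(x)=\tfrac43\Big[\big(x-\tfrac32\big)^2-\tfrac32\Big]\gamma_{1/2}(x).\tag{6}$$
We first treat $R=\sqrt\tau Z$ and then reduce to this case.

*Step 1: the mode is unique for normal $R$.* Define
$$F(t,\tau)=\mathbb P(\Gamma_{1/2}+\sqrt\tau Z\le t),\qquad D(t,\tau)=\mathbb E\gamma'_{5/2}(t-\sqrt\tau Z).$$
Both are smooth for $\tau>0$ and satisfy the heat equation $\partial_\tau=\frac12\partial_t^2$. Let $\langle\cdot\rangle$ denote expectation under the density
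$$\rho(x)\propto x^{-1/2}\exp\big(\beta x-x^2/(2\tau)\big),\qquad x>0,\quad\beta=t/\tau-1,$$
and let $m_k=\langle x^k\rangle$. By (6),
$$D/F_t=\tfrac43\big(\tfrac32m_1-m_2\big),\qquad D_t/F_t=\tfrac43\big(m_2-3m_1+\tfrac34\big).$$

At a zero of $D$ we have $m_2=\frac32m_1$, and hence $D_t/F_t=1-2m_1$. Integrate the derivative of $x(x-\frac32)\rho(x)$ over $(0,\infty)$ and use $\langle x(x-\frac32)\rangle=0$. This gives
$$\tfrac32m_1-\tfrac34=\tau^{-1}\big\langle x(x-\tfrac32)^2\big\rangle>0.$$
So $D_t<0$ at every zero of $D$.

Since $D(\cdot,\tau)$ is the derivative of a density that vanishes at infinity, it has exactly one zero $t(\tau)$ and is negative beyond it. The implicit function theorem makes $t(\tau)$ smooth. As $\tau\downarrow0$, we have $D(t,\tau)\to\gamma'_{5/2}(t)$. Therefore $t(\tau)\to3/2$ and $F(t(\tau),\tau)\to p_\star$.

*Step 2: the level at the mode decreases in $\tau$.* Since $t'(\tau)=-D_{tt}/(2D_t)$,
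$$2\frac{d}{d\tau}F(t(\tau),\tau)=F_{tt}-\frac{F_tD_{tt}}{D_t}=-\frac{F_t^2}{D_t}\,\partial_t\Big(\frac{D_t}{F_t}\Big).$$
The factor $-F_t^2/D_t$ is positive. Differentiating $\langle f\rangle$ in $t$ gives $\operatorname{cov}_\rho(f,x)/\tau$. At $t(\tau)$ we therefore have
$$\partial_t(D_t/F_t)=\frac4{3\tau}\operatorname{cov}_\rho(x^2-3x,\,x)=\frac4{3\tau}\Big(m_3-\tfrac32m_1(3-m_1)\Big).\tag{7}$$

Let $\tilde\rho$ be the gamma density with first two moments $m_1,m_2$. Its third moment is $m_2(2m_2/m_1-m_1)=\frac32m_1(3-m_1)$. The function $\log(\rho/\tilde\rho)$ has the form
$$a_0+a_1\log x+a_2x-x^2/(2\tau).$$
By Rolle's theorem it has at most three zeros, and it is negative for large $x$.

On the other hand, $\rho-\tilde\rho$ is orthogonal to all quadratic polynomials, so it changes sign at least three times. Call these points $x_1,x_2,x_3$. Then $(\rho-\tilde\rho)\prod_i(x-x_i)\le0$ everywhere. Integrating shows that $m_3$ is at most the third moment of $\tilde\rho$, so (7) is nonpositive.

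Consequently $F(t(\tau),\tau)\le p_\star$ for all $\tau>0$. If $F(t,\tau)\ge p_\star$, then $t\ge t(\tau)$ and $D(t,\tau)\le0$. By translation, the lemma holds for every normal $R$.

*Step 3: reduction to normal $R$.* Fix $t$ and put $k(x)=\Phi^{-1}(F_R(t-x))$. This is a smooth concave function with $k'<0$. The probability and the derivative in the statement are, respectively,
$$\mathcal A(k)=\int_0^\infty\gamma_{1/2}\,\Phi(k)\,dx,\qquad\mathcal B(k)=\int_0^\infty\gamma''_{5/2}\,\Phi(k)\,dx.$$
If $k$ is affine, then $R$ is normal and we are done.

Otherwise, let $\ell_a$ be the affine function agreeing with $k$ at $\frac32\pm a$, and let $\ell_0$ be the tangent at $\frac32$. Concavity gives $\mathcal A(\ell_0)\ge\mathcal A(k)$. For fixed $x$ and all large $a$, the value $\ell_a(x)$ is nonincreasing in $a$ and strictly below $k(x)$. Dominated convergence then gives $\lim_{a\to\infty}\mathcal A(\ell_a)<\mathcal A(k)$. By continuity, $\mathcal A(\ell_a)=\mathcal A(k)$ for some $a\ge0$.

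For this $a$, equation (6) gives
$$\mathcal B(k)-\mathcal B(\ell_a)=\tfrac43\int_0^\infty\gamma_{1/2}(x)\Big[\big(x-\tfrac32\big)^2-a^2\Big]\big[\Phi(k(x))-\Phi(\ell_a(x))\big]dx.$$
The integrand is nonpositive, because $k\ge\ell_a$ between the interpolation points and $k\le\ell_a$ outside them.

The function $\ell_a$ has negative slope, so it corresponds to a normal $R$. Since $\mathcal A(\ell_a)\ge p_\star$, Step 2 yields $\mathcal B(k)\le\mathcal B(\ell_a)\le0$. ∎

**Lemma 4 (A Dimension-Free Mode Bound).** Let $T=c_0+\frac12\|X\|^2$, where $c_0\ge0$ and $X$ is Gaussian with largest covariance eigenvalue $\mu_{\max}$. Let $\epsilon>0$ and $\alpha,\alpha'\in[0,\mu_{\max}]$. If $\mathbb P(T+\epsilon Z\le t)\ge p_\star$, then the density of $T+\epsilon Z+\alpha E+\alpha'E'$ has a nonpositive derivative at $t$.

*Proof.* We have $\alpha E+\alpha'E'\overset d=(\alpha U+\alpha'(1-U))\Gamma_2$, where $U$ is uniform on $[0,1]$. After conditioning on $U$, it suffices to treat an added term $\mu\Gamma_2$ with $0\le\mu\le\mu_{\max}$.

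Suppose $\mu>0$, and represent $T$ as $T_M$ by Lemma 2. The measure $M'=M-\frac12\mathrm{Leb}_{[0,\mu]}$ is nonnegative. With $R=(T_{M'}+\epsilon Z)/\mu$,
$$T+\epsilon Z\overset d=\mu(\Gamma_{1/2}+R),\qquad T+\epsilon Z+\mu\Gamma_2\overset d=\mu(\Gamma_{5/2}+R).$$
By part 2 of Lemma 2, $R$ satisfies the hypotheses of Lemma 3, which gives the claim.

If $\mu=0$, the distribution function of $T+\epsilon Z$ is $\Phi(k)$ with $k$ concave. Its second derivative $\varphi(k)(k''-kk'^2)$ is nonpositive wherever $\Phi(k)\ge1/2$. ∎

## B Proofs

**Proof of Lemma 1.** Put $\psi=V^{1/2}\mathrm{IF}^{\rm SAA}$ and $\psi_0=V^{1/2}\mathrm{IF}^{\rm ETO}$. Since $\Pi=V^{1/2}JH^{-1}J^\top V^{1/2}$, the definitions give
$$\Pi\psi=V^{1/2}\mathrm{IF}^{\rm IEO},\qquad\Pi\psi_0=\psi_0,\qquad\mathbb E[\psi s^\top]=V^{1/2}J=\mathbb E[\psi_0s^\top].$$
So $\psi-\psi_0$ is uncorrelated with $s$, and hence with $\psi_0$. It follows that $\operatorname{var}\psi=\Lambda+\Delta$ and $\operatorname{var}(\Pi\psi)=\Lambda+\Pi\Delta\Pi$.

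From $b=\mathbb E[u(\psi_0-\psi)]$ we obtain $\Pi b=V^{1/2}J\delta$ and $\Pi^\perp b=V^{1/2}b^{\rm IEO}$. The representations now follow from (1) and the Pythagorean theorem.

For all $a$ and $\beta$,
$$a^\top b=\mathbb E[(u-\beta^\top s)\,a^\top(\psi_0-\psi)].$$
The Cauchy–Schwarz inequality gives the first bound in (2), with equality along $a$ when $u$ is a multiple of $a^\top(\psi_0-\psi)$. Since $\mathbb E[\iota s^\top]=I$, the vector $Cs-\iota$ is uncorrelated with $s$ and has covariance $S-C$. The same argument gives the second bound. ∎

**Proof of Theorem 3.** In each part we construct a path $T_\lambda$, $0\le\lambda\le1$, of variables of the form in Lemma 4. Write $L_\lambda(\omega)=\mathbb Ee^{-\omega T_\lambda}$.

For part 1, let $m=\mathbb EX$. By Anderson's inequality we may assume $\operatorname{var}Y=\operatorname{var}X+mm^\top$. Set
$$A_\lambda=\operatorname{var}X+\lambda mm^\top,\qquad T_\lambda=\tfrac12\big\|N(\sqrt{1-\lambda}\,m,\,A_\lambda)\big\|^2,\qquad h=m^\top(I+\omega A_\lambda)^{-1}m.$$
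Then $\log L_\lambda=-\frac12\log\det(I+\omega A_\lambda)-\frac12(1-\lambda)\omega h$, and $\partial_\lambda h=-\omega h^2$. In an eigenbasis of $A_\lambda$, with eigenvalues $\mu_i$,
$$\partial_\lambda\log L_\lambda=\frac{1-\lambda}2\,\omega^2\Big(\sum_i\frac{m_i^2}{1+\mu_i\omega}\Big)^2.$$

For part 2, write $\|Y_1\|^2=W^\top AW$ and $\|Y_2\|^2=W^\top BW$, with $W$ standard Gaussian and $A,B\ge0$. Set
$$A_\lambda=A+\lambda B,\qquad T_\lambda=\tfrac12W^\top A_\lambda W+\tfrac{1-\lambda}2\operatorname{tr}B.$$
In an eigenbasis of $A_\lambda$,
$$\partial_\lambda\log L_\lambda=\frac\omega2\operatorname{tr}\big[B-B(I+\omega A_\lambda)^{-1}\big]=\frac{\omega^2}2\sum_i\frac{B_{ii}\mu_i}{1+\mu_i\omega}.$$

In both cases we have obtained a finite sum
$$\partial_\lambda L_\lambda(\omega)=\omega^2\sum_j\frac{c_j\,L_\lambda(\omega)}{(1+\alpha_j\omega)(1+\alpha_j'\omega)}.\tag{8}$$
Its parameters depend on $\lambda$. The $c_j$ are nonnegative with uniformly bounded sum, and $\alpha_j,\alpha'_j$ lie between zero and the largest eigenvalue of $A_\lambda$. It remains to show that $T_0\preceq_\star T_1$.

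Fix $\epsilon>0$. Let $F_\lambda$ be the distribution function of $T_\lambda+\epsilon Z$, and let $f_j$ be the density of $T_\lambda+\epsilon Z+\alpha_jE+\alpha_j'E'$. The Gaussian term bounds each derivative of $f_j$ in $L^1$ and $L^\infty$, uniformly in $j$ and $\lambda$. Fourier inversion of (8), followed by integration over $(-\infty,t]$, gives
$$\partial_\lambda F_\lambda(t)=\sum_jc_jf_j'(t).\tag{9}$$

Integrating (9) over $[t,\infty)$ and over $\lambda$ yields
$$\mathbb E(T_1+\epsilon Z-t)_+-\mathbb E(T_0+\epsilon Z-t)_+=\int_0^1\sum_jc_jf_j(t)\,d\lambda\ge0.$$
Letting $\epsilon\downarrow0$ gives $\mathbb E(T_0-t)_+\le\mathbb E(T_1-t)_+$ for all $t$. This is equivalent to the first requirement of Definition 2.

By Lemma 4, the right side of (9) is nonpositive whenever $F_\lambda(t)\ge p_\star$. Let $\lambda_0$ be the largest $\lambda$ with $F_\lambda(t)\le\max\{F_0(t),p_\star\}$. On $[\lambda_0,1]$ the function $\lambda\mapsto F_\lambda(t)$ is then nonincreasing, so
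$$F_1(t)\le\max\{F_0(t),p_\star\}.$$
Apply (4), let $\epsilon\downarrow0$, and then let $p\downarrow p_\star$. This gives the second requirement. ∎

**Proof of Theorem 2.** By Lemma 1, the inequality between means in part 1 is equivalent to $\|\Pi^\perp b\|^2\le\mathbb E\|\Pi^\perp\xi_1\|^2$. When it holds, apply part 2 of Theorem 3 with $Y_1=\xi_0+\Pi\xi_1$ and $Y_2=\Pi^\perp\xi_1$. The converse follows by taking $f(x)=x$ in Definition 2.

For part 2, apply part 1 of Theorem 3 to $H^{1/2}N(\delta,C)$ and $H^{1/2}N(0,S)$. If instead $a^\top(C+\delta\delta^\top-S)a>0$ for some $a$, use Example 1 with $H=aa^\top+\eta I$ and small $\eta>0$. ∎

**Proof of Theorem 1.** If $r\le1$, then (2) gives $\delta\delta^\top\le S-C$ and $\|\Pi^\perp b\|^2\le\operatorname{tr}(\Pi^\perp\Delta\Pi^\perp)$. Theorem 2 gives the ranking.

For sharpness, take the scalar case of Example 1 with $H=1$, $C=1-\eta$, $K=\sqrt\eta$ and $h=r$. Then
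$$2\mathbb G^{\rm ETO}\overset d=X_\eta^2,\quad X_\eta\sim N(r\sqrt\eta,\,1-\eta),\qquad2\mathbb G^{\rm IEO}\overset d=2\mathbb G^{\rm SAA}\overset d=Z^2.\tag{10}$$
The mean of $X_\eta^2$ is $1+\eta(r^2-1)$, which exceeds one when $r>1$. With $x=q_p(|Z|)$, Fourier inversion gives
$$\mathbb P(|X_\eta|\le x)=\frac1\pi\int_{\mathbb R}\frac{\sin xy}{y}\cos(r\sqrt\eta\,y)\,e^{-(1-\eta)y^2/2}\,dy.$$
Expanding under the integral as $\eta\downarrow0$,
$$\mathbb P(|X_\eta|\le x)-p=\begin{cases}-\eta(r^2-1)\,x\varphi(x)+O(\eta^2),&r>1,\\[2pt]\frac16\eta^2\,x(x^2-3)\varphi(x)+O(\eta^3),&r=1.\end{cases}$$
For small $\eta$, this is negative if $r>1$, and also if $r=1$ and $p<p_\star$. In both cases ETO has the strictly larger $p$-quantile. ∎

**Proof of Theorem 4.** We compare $\|\xi_0+b\|$ with $\|\xi_0+\xi_1\|$ using only $bb^\top\le r^2\Delta$. This covers SAA. Replacing $(b,\xi_1)$ by $(\Pi b,\Pi\xi_1)$ covers IEO. By approximating $\Lambda$ with $\Lambda+\epsilon I$, we may assume $\Lambda>0$.

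Fix $t>0$ and put $h(x)=\mathbb P(\|\xi_0+xb/r\|\le t)$. Anderson's inequality gives
$$\mathbb P(\|\xi_0+\xi_1\|\le t)\le\mathbb Eh(Z).$$
By Ehrhard's inequality, the even function $\Phi^{-1}\circ h$ is concave. With $a=\Phi^{-1}(h(r))$, its tangent at $r$ gives $h(x)\le\Phi(a-k(|x|-r))$ for some $k\ge0$.

Ehrhard's inequality also shows that $x\mapsto\Phi^{-1}(\mathbb P(|Z|\le x))$ is concave. Its inverse $\chi$ is therefore increasing and convex, and $\chi(Z')\overset d=|Z|$. Put $p_0=2\Phi(r)-1$ and $a_0=\Phi^{-1}(p_0)\le0$. Then $\chi(y)\ge r+k'(y-a_0)$ for some $k'\ge0$. With $l=kk'$,
$$\mathbb Eh(Z)\le\mathbb E\Phi\big(a-l(Z'-a_0)\big)=\Phi\Big(\frac{a+la_0}{\sqrt{1+l^2}}\Big)\le\max\{h(r),p_0\}.$$
The last inequality is immediate when $a\ge0$. When $a<0$, it follows from $\max\{a,a_0\}\le0$ and $1+l\ge\sqrt{1+l^2}$. Now (4) gives the claim.

For sharpness, let $\eta\uparrow1$ in (10). Then $q_p(|X_\eta|)\to r$, and $r>q_p(|Z|)$ whenever $p<2\Phi(r)-1$. ∎

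**Proof of Theorem 5.** *Part 1.* Condition (3) is invariant under invertible linear changes of the parameter. We may therefore assume $H=I$ and $C=\operatorname{diag}(\mu_i)$, with $\mu_1\ge\dots\ge\mu_{d_\theta}>0$. Let $\sigma_1\ge\dots\ge\sigma_{d_\theta}$ be the eigenvalues of $S$. Let $M$ and $M'$ represent $\frac12\|N(\delta,C)\|^2$ and $\frac12\|N(0,S)\|^2$ as in Lemma 2. By part 3 of that lemma, it suffices to show $n_M\le n_{M'}$.

Fix $\nu>0$ and let $k=\#\{i:\mu_i\ge\nu\}$. If $k=0$, then $n_M(\nu)=0$. Otherwise, let $C_k$ and $S_k$ be the leading $k\times k$ blocks, and put $B_k=\sum_{i\le k}\delta_i^2/\mu_i$. Then
$$2n_M(\nu)=\log\det C_k-k\log\nu+B_k.$$
By eigenvalue interlacing,
$$2n_{M'}(\nu)=\sum_i\big(\log(\sigma_i/\nu)\big)_+\ge\sum_{i\le k}\log(\sigma_i/\nu)\ge\log\det S_k-k\log\nu.$$

It remains to prove $B_k\le\log\det(C_k^{-1}S_k)$. Since $S\ge C$, every eigenvalue of $C_k^{-1}S_k$ is at least one. This settles the case $B_k=0$.

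If $B_k>0$, apply (3) to $a=(\delta_1/\mu_1,\dots,\delta_k/\mu_k,0,\dots,0)^\top$. For this vector $a^\top\delta=a^\top Ca=B_k$, so
$$B_k\le\log\frac{a^\top Sa}{a^\top Ca}\le\log\lambda_{\max}(C_k^{-1}S_k)\le\log\det(C_k^{-1}S_k).$$

Conversely, suppose that dominance holds in Example 1 for every $H>0$. Taking $H=aa^\top+\eta I$ and letting $\eta\downarrow0$ gives
$$|N(a^\top\delta,\,a^\top Ca)|\preceq_{\rm st}|N(0,\,a^\top Sa)|.$$
Comparing the probabilities of a shrinking interval around zero yields
$$(a^\top Ca)^{-1/2}\exp\Big(-\frac{(a^\top\delta)^2}{2a^\top Ca}\Big)\ge(a^\top Sa)^{-1/2},$$
which is (3). When $d_\theta=1$, the curvature $H$ is a scalar and does not affect the comparison.

*Part 2.* By Lemma 1, the maximum of $(a^\top\delta)^2$ over directions of size at most $r$ is $r^2a^\top(S-C)a$. Hence (3) holds for all such directions if and only if $r^2(x-1)\le\log x$ for every ratio $x=a^\top Sa/a^\top Ca$. These ratios lie in $[1,\kappa]$ and attain $\kappa$. Since $\log x/(x-1)$ is decreasing on $(1,\infty)$, the claim follows.

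*Part 3.* If $b^{\rm IEO}=0$, then $\Pi^\perp b=0$, and the representations in Lemma 1 are ordered pointwise. Otherwise $\mathbb G^{\rm IEO}\ge\frac12\|\Pi^\perp b\|^2>0$ almost surely, whereas $\mathbb G^{\rm SAA}$ gives positive probability to every neighborhood of zero. ∎
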